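# Three Ripples and a $\sqrt{\log}$ Law for the First-Order Signal–Noise Fibre Model with Gaussian Pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ripple distribution of Sorokina, Sygletos and Turitsyn draws independent symbols from a mixture of concentric rings. It was proposed for a first-order model of signal–noise interaction in optical fibre, where adding rings was seen numerically to raise a lower bound on capacity. Here we determine what further rings can achieve in that model at high signal power $S$, for Gaussian pulses on a dispersion-unmanaged link and with the coupling matrix untruncated. With one or two ripples the information rate is bounded. With three, the best rate has order $\sqrt{\log S}$, and no independent, identically distributed input improves on this by more than an absolute constant factor. The capacity has order $\log S$, and the same three ripples reach that order when arranged in a fixed temporal pattern. These are asymptotic statements about the perturbative model, not about the nonlinear Schrödinger equation.

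---

Once deterministic distortion has been compensated, a fibre link is limited by the mixing of signal with amplifier noise. Sorokina, Sygletos and Turitsyn [1] described this mixing by a conditionally Gaussian channel whose correlated noise is governed by a pulse-dependent coupling matrix. They also introduced the ripple distribution as an input for it. Their analytical bound for two ripples approaches a plateau, while their numerical bound for more ripples keeps increasing. This raises a question: how many ripples are needed to leave the plateau, and how fast can the rate then grow?

Related work does not settle this. Heavy-tailed inputs give non-vanishing rates in the finite-memory Gaussian noise model [2]. For causal channels with input-dependent noise variance, the decay of the memory decides whether capacity is bounded [3,4]. Neither setting has the input-dependent noise correlations of [1]. Regular-perturbation models with additive noise can have pre-log 3, because their signal term gains energy [5,6]. For the Schrödinger channel, signal–noise interaction has been studied at large signal-to-noise ratio [7] and numerically [8]. Split-step models have the upper bound $\log(1+\mathrm{SNR})$ [9] and, in the continuous-space limit, pre-log at least $1/2$ [10]. To our knowledge, the high-power behaviour of the model of [1] has not been determined, either for ripples or for arbitrary inputs.

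Here we find the order of growth in both cases for the Gaussian pulses used in [1], keeping all coupling coefficients. The growth comes from the noise correlations. A strong pulse amplifies certain noise samples so much that the receiver can measure them. Four-wave mixing then delivers a weaker symbol multiplied by those same samples. This needs three power levels: strong, weaker, and a quiet background.

**Discrete-Time Channel Model.** Consider a block of $d$ symbols, with power measured in units of the noise power. Let $X_k$ be the noise-free output, denoted $\widetilde X_k$ in [1], which the transmitter sets by pre-compensation. Linearising the propagation equation of [1] in the noise gives its first-order model
$$
Y_k=X_k+\zeta_k+\sum_{m,n}K_{mn}\left(2X_{k+n}X^*_{k+m+n}\zeta_{k+m}+X_{k+n}X_{k+m}\zeta^*_{k+m+n}\right). \tag{1}
$$
The $\zeta_k$ are independent circular complex Gaussians of unit variance, independent of $\mathbf X$. Variables with an index outside $1,\dots,d$ are zero. We call the two kinds of summand *M-terms* and *L-terms*, after the matrices $\mathbf M$ and $\mathbf L$ of [1].

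The sum is not restricted to a fixed memory window. Equation (8a) of [1] is printed with $2\,\mathrm{Re}(X_{k+n}X^*_{k+m+n})$ in the M-term. Our results hold for that version too, as explained after the proofs.

**Coupling Matrix.** Take the pulse $e^{-t^2/2\tau^2}$ and symbol period $T$, and measure distance in units of $\tau^2/|\beta_2|$. The coupling integral of [1] then has the known Gaussian form [11]
$$
K_{mn}=\mathrm i\int_0^Z g(z)\,e^{-a(z)(m^2+n^2-2\mathrm izmn)}\,dz,\qquad a(z)=\frac{T^2}{2\tau^2(1+z^2)}. \tag{2}
$$
The sign of $\beta_2$ only changes the sign of the phase and plays no role. The weight $g\ge0$ collects the nonlinearity, the power profiles and the factor $(1+z^2)^{-1/2}$.

We assume that $0<Z<\infty$ and that $g$ is bounded with a positive left limit $g(Z-)$. This covers the links of [1] with at least two spans. Put
$$
c=a(Z),\qquad w_m=|K_{m0}|.
$$
Logarithms are natural. Constants in $O(\cdot)$ may depend on the link, but not on $d$, $S$ or the input. The letter $A$, with or without a subscript, denotes a positive absolute constant.

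We have $K_{mn}=K_{nm}=K_{-m,-n}$. The inequality $a(z)\ge c$ and Cauchy–Schwarz give
$$
|K_{mn}|\le w_ne^{-cm^2}\le w_0e^{-c(m^2+n^2)},\qquad |K_{mn}|^2\le \min(w_mw_n,\;w_{m+n}w_{m-n}). \tag{3}
$$

For a lower bound, put $N=m^2+n^2$, $\xi=2mn/N\in[-1,1]$ and $f_\xi(z)=a(z)(1-\mathrm i\xi z)$. Substitute $z=Z-y/N$ in (2). Since $a(z)-a(Z)$ is at least a positive multiple of $Z-z$, dominated convergence gives
$$
Ne^{Nf_\xi(Z)}K_{mn}\to-\mathrm i\,g(Z-)/f_\xi'(Z)\qquad(N\to\infty),
$$
uniformly in $\xi$. Hence, for some $c_1>0$,
$$
|K_{mn}|\ge \frac{c_1e^{-c(m^2+n^2)}}{1+m^2+n^2} \tag{4}
$$
whenever $m^2+n^2$ is large. Because every $w_m$ is positive, we may choose $c_1$ so that (4) also holds for $n=0$ and all $m$.

**Capacity and Ripple Rates.** A symbol of the $q$-ripple distribution is drawn by choosing a *label* $\alpha\in\{1,\dots,q\}$ with probability $p_\alpha$ and sending
$$
X=\rho_\alpha e^{\mathrm i\varphi}+\sqrt{S_\alpha}\,\chi .
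$$
Here $\varphi$ is uniform and $\chi$ is an independent unit circular Gaussian. Different symbols are independent. This is Eq. (14) of [1].

Let $R_q(S)$ be the supremum of $\limsup_{d\to\infty} d^{-1}I(\mathbf X;\mathbf Y)$ over $q$-ripple inputs with $\mathrm E|X|^2\le S$. Let $R_{\rm iid}(S)$ be the same supremum over all i.i.d. inputs. Let $C(S)=\limsup_{d\to\infty}\sup d^{-1}I(\mathbf X;\mathbf Y)$, where the supremum is over all inputs with $\mathrm E\|\mathbf X\|^2\le dS$.

*Theorem. For the channel (1)–(2), under the assumptions above, and for all $S$ beyond a link-dependent threshold,*
$$
R_1(S)\le R_2(S)=O(1), \tag{5}
$$
$$
A_1\sqrt{c\ln S}\le R_3(S)\le R_{\rm iid}(S)\le A_2\sqrt{c\ln S}, \tag{6}
$$
$$
A_3\ln S\le C(S)\le2\ln S+O(1). \tag{7}
$$

We use three standard entropy bounds:

- A complex variable $V$ has $h(V)\le2\ln \mathrm E|V|+O(1)$.
- A non-negative integer variable $u$ has $H(u)\le1+\ln(1+\mathrm Eu)$.
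- For discrete side information $\Gamma$, $h(\mathbf Y)\le H(\Gamma)+\sum_kh(Y_k|\Gamma)$.

**Signal–Noise Interactions and Conditional Entropy.** The upper bounds rest on the fact that cancellations in (1) cannot make the conditional pdf too narrow. Define the local intensity
$$
D_k=\sum_iw_{k-i}|X_i|^2 .
$$
We show that every input of finite power satisfies
$$
h(\mathbf Y|\mathbf X)\ge2\sum_k\mathrm E\ln(1+D_k)-O(d). \tag{8}
$$

*A positive quadratic form.* Write (1) as $\mathbf Y=\mathbf X+(1+\mathrm i\mathbf G)\zeta$, where $\mathbf G$ is real-linear on $\mathbb C^d=\mathbb R^{2d}$. For $x\in\mathbb C^d$ and $a=a(z)$, put
$$
U_x(t,\phi)=\sum_kx_ke^{-a(k-t)^2-\mathrm iazk^2+\mathrm ik\phi},\qquad d\mu=g(z)\sqrt{4a/\pi}\;dz\,dt\,\frac{d\phi}{2\pi},
$$
with $t\in\mathbb R$ and $\phi\in[0,2\pi)$. In a product of two such sums and two conjugates, integration over $\phi$ selects the index quadruples of (1), and integration over $t$ produces the kernel (2). Thus
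$$
\sum_ky_k^*(\mathbf Gx)_k=\int\left(2|U_X|^2U_xU_y^*+U_X^2U_x^*U_y^*\right)d\mu. \tag{9}
$$
Taking real parts shows that $\mathbf G$ is symmetric and that its quadratic form is at least $\int|U_XU_x|^2d\mu$.

*A product inequality.* We claim that for each $z$,
$$
\iint|U_XU_x|^2\frac{d\phi}{2\pi}\,dt\ \ge\ e^{-A/a}\int\max_\phi|U_X|^2\,\max_\phi|U_x|^2\,dt. \tag{10}
$$
The proof adapts Mahler's use of geometric means for products of polynomials [12]. As in sampling theory [13], we view Gaussian sums as periodic entire functions. Assume $X,x\neq0$ and write $U_x=e^{-at^2}\Phi(2at+\mathrm i\phi)$, where $\Phi$ is entire with period $2\pi\mathrm i$.

Let $\overline n(s)$ and $\overline m(s)$ be the maximum and the mean of $\ln|\Phi(s+\mathrm i\phi)|$ over $\phi$. Then
$$
\overline n(s)-\overline m(s)\le A_0\left[\overline n(s+1)+\overline n(s-1)-2\overline n(s)\right]. \tag{11}
$$
To see this, subtract from $\ln|\Phi(\omega)|$ an affine function of $\mathrm{Re}\,\omega$ so that $\overline n(s\pm1)=0$. This changes neither side of (11). The resulting function is subharmonic and non-positive on the cylinder $|\mathrm{Re}\,\omega-s|\le1$.

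On the smaller cylinder $|\mathrm{Re}\,\omega-s|\le\frac12$, harmonic measure seen from the middle circle has density at least an absolute constant $\eta>0$ with respect to $d\phi/2\pi$. Therefore $\overline n(s)\le\eta\,\overline m(s+\frac12)$. The mean $\overline m$ is convex and $\overline m(s+1)\le0$, so $\overline m(s+\frac12)\le\overline m(s)/2$. It follows that $\overline n(s)-\overline m(s)\le-\overline m(s)\le-2\overline n(s)/\eta$, which is (11).

Now put $F(t)=\ln(\max_\phi|U_X|\max_\phi|U_x|)$ and $\kappa=1/(2a)$. The arithmetic–geometric mean inequality and (11), applied to both factors, give
$$
\int|U_XU_x|^2\frac{d\phi}{2\pi}\ge\exp\Big\{2F(t)-2A_0\big[F(t+\kappa)+F(t-\kappa)-2F(t)+1/a\big]\Big\}.
$$
Let $\langle\cdot\rangle$ denote the average with density proportional to $e^{2F}$. The averages below are finite because $F(t)+2at^2$ grows at most linearly. By Jensen's inequality,
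$$
2\langle F(\cdot\pm\kappa)-F\rangle\le\ln\langle e^{2F(\cdot\pm\kappa)-2F}\rangle=0 .
$$
Integrating the previous display over $t$ and applying Jensen's inequality again proves (10).

*The determinant.* In (10), bound each squared maximum below by the mean square over $\phi$, and integrate over $t$ and $z$. This gives
$$
\mathbf G\succeq\mathbf G_0=c_0\,\mathrm{diag}(D_k),\qquad c_0=e^{-A/c}.
$$
Let $\mathbf J$ be multiplication by $\mathrm i$, an antisymmetric real matrix. Then $\det(1+\mathbf{JG})=\det(\mathbf G-\mathbf J)$.

Along $\mathbf G_s=\mathbf G_0+s(\mathbf G-\mathbf G_0)$, the inverse of $\mathbf G_s-\mathbf J$ has positive definite symmetric part. Hence
$$
\frac d{ds}\ln\det(\mathbf G_s-\mathbf J)=\mathrm{tr}\left[(\mathbf G_s-\mathbf J)^{-1}(\mathbf G-\mathbf G_0)\right]\ge0 .
$$
Therefore $\det(1+\mathbf{JG})\ge\prod_k(1+c_0^2D_k^2)$, which also holds when $\mathbf X=0$. Since $h(\mathbf Y|\mathbf X)=d\ln\pi e+\mathrm E\ln\det(1+\mathbf{JG})$, this proves (8).

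By (3), $d^{-1}\sum_k\mathrm E|Y_k|=O(1+S)$. Together with (8), this gives the upper bound in (7).

**Two Ripples.** Condition on all labels, and let $P_i$ be the conditional mean of $|X_i|^2$. It takes at most two values $P_-\le P_+$. Put $\bar D_k=\sum_iw_{k-i}P_i$, so that $\bar D_k\ge w_0P_k\ge w_0P_-$.

Each ripple satisfies $\mathrm E|X_i|^4\le2P_i^2$. By Jensen's formula, the mean of $\ln|X_i|^2$ over $\varphi$ is $\ln\max(\rho_\alpha^2,S_\alpha|\chi|^2)$. Hence $\mathrm E\ln|X_i|^2\ge\ln P_i-A$. Concavity of the logarithm, with weights $w_{k-i}P_i/\bar D_k$, gives $\mathrm E\ln D_k\ge\ln\bar D_k-A$. Thus
$$
\mathrm E\ln(1+D_k)\ge\ln(1+\bar D_k)-O(1). \tag{12}
$$

We next bound the conditional output power. The phases are independent and uniform, so distinct signal monomials multiplying a given noise variable are orthogonal, except in the M-terms with $m=0$. Those terms add up to $2\mathrm iD_k\zeta_k$, which has power at most $8\bar D_k^2$. By (3), the L-terms have total power at most
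$$
2\sum_{m,n} w_mw_nP_{k+m}P_{k+n}=2\bar D_k^2 .
$$

For the remaining M-terms we use
$$
P_iP_j\le P_i^2+P_-P_j .
$$
This is the one step that needs $q\le2$. With (3) it gives
$$
\sum_{m,n}|K_{mn}|^2P_{k+n}P_{k+m+n}\le\sum_{m,n}e^{-2cm^2}w_n^2P_{k+n}^2+P_-\sum_{m,n}w_{m+n}w_{m-n}P_{k+m+n}=O(\bar D_k^2).
$$
So the conditional entropy of $Y_k$ is at most $2\ln(1+\bar D_k)+O(1)$. The labels have entropy at most $d\ln2$. Comparing with (8) and (12) proves (5).

**Three Ripples.** Put
$$
r=\left\lfloor\sqrt{\ln S/(19c)}\right\rfloor,\qquad \Lambda=e^{cr^2}.
$$
Use an *inner*, a *middle* and an *outer* ripple, of radii $0$, $\Lambda^6$ and $\Lambda^9$, each with $S_\alpha=1$. For large $S$, each has power at most $S$. Widely separated power levels, and the comparison of outputs that share an unknown factor, are familiar from noncoherent fading channels [14,15]. Here the shared factor is the amplifier noise.

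Fix a small absolute constant $\delta>0$. A *pattern* is any translate, inside the block, of the following labelling of $[-4r,10r)$. Site $0$ is outer. A non-empty set $\mathcal I$ of consecutive sites in $[r,(1+\delta)r]$ is middle. All other sites are inner.

*Claim. Given the labels, $X_0$ and $\mathbf Y$, all middle symbols of a pattern can be estimated to within $\Lambda^{11/2}$ with probability $1-o(1)$ as $S\to\infty$. This is uniform in $d$ and in the labels outside the pattern.*

Write $\Lambda^{y+}$ for $\Lambda^{y+A\delta}$. For large $r$, this notation absorbs powers of $r$ and link constants. Consider an output within $\delta r$ of $xr$, where $x=2$ or $3$. By (3), a term of (1) has mean modulus at most $\Lambda^{y+}$, with $y$ as follows, where $i\in\mathcal I$.

| Signal factors | $y$ | $x=2$ | $x=3$ |
|---|---|---|---|
| $X_0X_0^*$ | $18-x^2$ | **14** | 9 |
| $X_iX_0^*$ | $14-(x-1)^2$ | 13 | **10** |
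| $X_0X_i^*$ | $14-x^2$ | 10 | 5 |
| $X_0^2$ | $18-2x^2$ | 10 | 0 |
| $X_0X_i$ | $15-x^2-(x-1)^2$ | 10 | 2 |
| two middle symbols | $12-(x-1)^2$ | 11 | 8 |
| at least one inner symbol | $9$ | 9 | 9 |

There are $O(r^2)$ terms with both signal indices in the pattern. Every other term has a signal index at least $5r$ from the output, so $m^2+n^2\ge25r^2/2$. The mean moduli of these other terms sum to $O(\Lambda^6)$.

By Markov's inequality and a union bound, with probability $1-o(1)$,
$$
Y_l=2K_{0l}|X_0|^2\zeta_l+O(\Lambda^{13+})\qquad(|l-2r|\le\delta r), \tag{13}
$$
$$
\frac{Y_{2r+j}}{2X_0^*}=\sum_{i\in\mathcal I}B_{ji}X_i+O(\Lambda^{0+})\qquad(j\in\mathcal I), \tag{14}
$$
where $B_{ji}=K_{i,2r+j-i}\,\zeta_{2r+j-i}$. We include in this event that $|X_0|\ge\Lambda^9/2$ and that $|X_i|\le2\Lambda^6$ on $\mathcal I$.

By (4), Eq. (13) determines each $\zeta_l$ to within $\Lambda^{-1+}$. The receiver therefore knows a matrix $\hat B$ with $\|\hat B-B\|\le\Lambda^{-6+}$.

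To invert $B$, use
$$
i^2+(2r+j-i)^2=4rj+(i-2r)^2+(j-i)^2 .
$$
Define $B'$ by $B_{ji}=e^{-4crj}B'_{ji}e^{-c(i-2r)^2}$. By (3), $|B'_{ji}|\le w_0|\zeta_{2r+j-i}|$. The variable $\zeta_{2r}$ occurs exactly on the diagonal of $B'$, and by (4) its coefficients there have modulus at least a constant times $r^{-2}$.

So $\det B'$ is a polynomial of degree $N=|\mathcal I|$ in $\zeta_{2r}$, with the product of those coefficients as its leading coefficient. Factor this polynomial and use $\mathrm E\ln|\zeta-\omega|\ge\mathrm E\ln|\zeta|$ for every fixed $\omega$. This gives $\mathrm E\ln|\det B'|\ge-O(r\ln r)$.

With $\beta=\max(1,\|B'\|)$, the variable $\ln(\beta^N/|\det B'|)$ is non-negative, bounds $\ln\|B'^{-1}\|$, and has mean $O(r\ln r)$. By Markov's inequality it is at most $\delta cr^2$ with probability $1-o(1)$. In that case $\|B^{-1}\|\le\Lambda^{5+}$.

For small $\delta$, the same bound holds for $\hat B^{-1}$. Applying $\hat B^{-1}$ to (14) recovers the middle symbols with error $\Lambda^{5+}$. Fixing $\delta$ small enough proves the claim.

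Any disc of radius $\Lambda^{11/2}$ has probability at most $\Lambda^{-1/2}$ under the middle ripple. Fano's inequality therefore shows that, given the labels and all outer symbols, each middle symbol in a pattern shares at least
$$
(\tfrac12-o(1))\ln\Lambda-\ln2\ \ge\ cr^2/3
$$
nats with $\mathbf Y$. The middle symbols are conditionally independent, so the chain rule yields
$$
I(\mathbf X;\mathbf Y)\ge\frac{cr^2}{3}\,\mathrm E[\text{number of middle symbols in patterns}]. \tag{15}
$$

For a ripple distribution, choose the weights $(1-2/r,\,1/r,\,1/r)$. A site away from the block ends is the only middle symbol of a pattern with probability at least $\delta r\cdot r^{-2}(1-2/r)^{14r}$. By (15), the rate is at least an absolute multiple of $cr$. This is the lower bound in (6).

Alternatively, repeat periodically a pattern with $\lfloor\delta r\rfloor$ middle symbols. The rate is then at least an absolute multiple of $cr^2$. This is the lower bound in (7).

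**Any Number of Ripples.** It remains to prove the upper bound in (6). Let the input be any i.i.d. sequence of power at most $S$. We describe the signal and the noise with finite precisions, chosen so that the cost of the noise cancels against (8). Put
$$
W=\left\lceil\sqrt{6\ln S/c}\right\rceil,\qquad u_i=\lceil\ln\max(1,|X_i|)\rceil,\qquad v_k=\max_i\left[u_i-\tfrac c2(k-i)^2\right]\ge0 .
$$
Call the smallest maximising index the *owner* $o(k)$ of site $k$. Since $v_k+ck^2/2$ is a maximum of affine functions of $k$, the sites with a given owner form an interval, which we call a *cell*.

From $\mathrm Ee^{2u_i}\le e^2(1+S)$ and $v_k\ge0$ we get
$$
\Pr\{|k-o(k)|=n\}\le2e^2(1+S)e^{-cn^2}. \tag{16}
$$
In particular, $\mathrm E|k-o(k)|^2=O(W^2)$. By (4), $1+D_k$ is at least a constant times $e^{2v_k}/(1+|k-o(k)|^2)$. Hence (8) becomes
$$
h(\mathbf Y|\mathbf X)\ge4\sum_k\mathrm Ev_k-O(d\ln W). \tag{17}
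$$

*A metric on the sites.* Each term in the sum (1) has an output index $k$, a noise index $l$, and signal indices $i=k+n$ and $j$. For an L-term, interchange $m$ and $n$ if necessary so that $|n|\le|m|$. In both cases,
$$
|k-i|=|l-j|=|n|,\qquad |k-l|\le2|m| .
$$
Moreover, $i-j=k-l$ for an M-term, and $i+j=k+l$ for an L-term.

Let $\epsilon(k,i)=v_k-u_i+\frac c2(k-i)^2\ge0$. For each term, join $k$ and $l$ by an undirected edge of length
$$
\sigma=\epsilon(k,i)+\epsilon(l,j)+cm^2=v_k+v_l-u_i-u_j+c(m^2+n^2). \tag{18}
$$
With $\mathrm{dist}$ the shortest-path distance, define
$$
\theta_k=\min_l\,[v_l+\mathrm{dist}(k,l)],\qquad b_i=\min_{|k-i|\le2W}\theta_k .
$$
These quantities depend only on $\mathbf u=(u_i)$. They satisfy $0\le\theta_k\le v_k$, and $|\theta_k-\theta_l|\le\sigma$ along each edge.

*Quantisation.* Round the real and imaginary parts of $X_i$ towards zero with step $e^{b_i}$. Round those of $\zeta_l$ towards zero with step $e^{\theta_l-v_l}$. Let $\Gamma$ consist of $\mathbf u$ and all the rounded values. Since $H(u_i)=O(\ln W)$ and $\zeta$ is independent of $\mathbf u$,
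$$
H(\Gamma)\le2\sum_i\mathrm E(u_i-b_i)^++2\sum_l\mathrm E(v_l-\theta_l)+O(d\ln W). \tag{19}
$$

Let $\hat Y_k$ be (1) evaluated at the rounded values and restricted to $|m|,|n|\le W$. By (3), the omitted terms of $Y_k$ have total mean modulus $O(Se^{-cW^2})=O(1)$. The rounding error of a retained term is at most a constant times
$$
e^{-c(m^2+n^2)}\left[e^{u_i+u_j+\theta_l-v_l}+(e^{b_i+u_j}+e^{u_i+b_j})|\zeta_l|\right].
$$
By (18), the first part equals $e^{v_k+\theta_l-\sigma}\le e^{v_k+\theta_k}$.

For the second part, both signal indices lie within $2W$ of $k$, so $b_i,b_j\le\theta_k$. Their squared distances from $k$ are at most $2(m^2+n^2)$, so $u_i,u_j\le v_k+c(m^2+n^2)$. The second part is therefore at most $2e^{v_k+\theta_k}|\zeta_l|$. The rounding error of $X_k+\zeta_k$ is also $O(e^{v_k+\theta_k})$.

It follows that $\mathrm E\big[|Y_k-\hat Y_k|e^{-v_k-\theta_k}\big]=O(W^2)$, and so
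$$
h(Y_k|\Gamma)\le2\,\mathrm E(v_k+\theta_k)+O(\ln W).
$$
Adding (19) and subtracting (17) leaves
$$
I(\mathbf X;\mathbf Y)\le2\sum_i\mathrm E(u_i-b_i)^++O(d\ln W). \tag{20}
$$

*Long cells are costly to cross.* Call a real interval of length $\lambda$ a *barrier* if it lies between two sites of one cell, or if $\lambda<1$. We claim that a path crossing $N$ disjoint barriers of length $\lambda$ has length at least
$$
Nc\lambda^2/256. \tag{21}
$$
If $\lambda<1$, this follows from $\sigma\ge c(k-l)^2/4\ge c|k-l|/4$. Otherwise, choose in each barrier a half $J$ lying on one side of the cell's owner $o$, and let $J'$ be the middle half of $J$. The intervals $J'$ have total length $N\lambda/4$. It therefore suffices to show that every edge whose span meets some $J'$ has $\sigma\ge c\lambda|k-l|/64$.

If $|k-l|\ge\lambda/16$, this follows from $\sigma\ge c(k-l)^2/4$. If not, both $k$ and $l$ lie in $J$, at least $\lambda/16$ from its ends. On the cell, $\epsilon(\cdot,i)$ is a non-negative affine function with slope $c(o-i)$. Hence
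$$
\sigma\ge\frac{c\lambda}{16}\left(|i-o|+|j-o|\right)\ge\frac{c\lambda}{16}|k-l| .
$$
For an M-term, the last step uses $i-j=k-l$. For an L-term, it uses $|i+j-2o|=|k-o|+|l-o|$. This proves (21).

*The precision needed for one symbol.* Fix a site more than $W^4$ from both block ends, and call it $0$. Let $\mathcal B$ be the event that $u_0>2\ln S$, or that $|k-o(k)|>W$ for some $|k|\le W^4$. By (16) and Markov's inequality, $\Pr(\mathcal B)=O(S^{-3})$. By Cauchy–Schwarz, $\mathcal B$ contributes $o(1)$ to $\mathrm E(u_0-b_0)^+$.

Write $p(s)=\Pr\{u_i\ge s\}$. We claim that for $s\le2\ln S$ and integers $1\le\ell\le W$,
$$
\Pr\{u_0-b_0>c\ell^2,\ \mathcal B^c\mid u_0=s\}\le A\,(W/\ell)^3e^{-p(s)\ell/2}. \tag{22}
$$
Put
$$
p=p(s),\qquad \Delta=c\ell^2/2,\qquad p'=p(s-\Delta)\ge p,\qquad \nu=12p'W .
$$
We may assume $(W/\ell)^3e^{-p\ell/2}\le1/8$, since otherwise (22) is trivial. Then $\nu\ge p\ell\ge1$.

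On each side of $[-2W,2W]$, lay down $Q=\lceil1400\nu^2\rceil$ consecutive frames of $3W$ sites. The frames and the central interval form a region of size $O(W^3)$. Cover the middle third of each frame by $\lceil W/\ell\rceil$ runs of $\ell$ consecutive sites of that frame. Call the frame *good* if:

1. every one of these runs contains a site with $u_i\ge s$; and
2. the frame contains at most $\nu$ sites with $u_i\ge s-\Delta$.

The first condition fails with probability at most $(2W/\ell)e^{-p\ell}\le1/4$. The second fails with probability at most $1/4$, by Markov's inequality. The frames are independent of one another and of $u_0$. By Hoeffding's inequality, each side has at least $Q/4$ good frames, except with total probability $2e^{-Q/8}\le2e^{-p\ell}$.

On the middle third of a good frame, $v_k\ge s-\Delta$. Outside $\mathcal B$, the owners of these $W$ sites lie in the frame and have $u_i\ge s-\Delta$, so there are at most $\nu$ of them. The middle third therefore contains a barrier of length $W/(2\nu)$. By (21), any path from $[-2W,2W]$ to a site outside the region has length at least
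$$
\frac Q4\cdot\frac{cW^2}{1024\nu^2}\ge2\ln S\ge s. \tag{23}
$$

Next cover the region, except site $0$, by at most $A\nu^2W/\ell$ runs of $\ell$ sites that avoid $0$. Every run contains a site with $u_i\ge s-\Delta$, except with probability at most
$$
A\,\frac{\nu^2W}{\ell}\,e^{-p'\ell}=144A\,(W/\ell)^3(p'\ell)^2e^{-p'\ell}\le432A\,(W/\ell)^3e^{-p\ell/2}.
$$
When every run contains such a site, $v_l\ge s-2\Delta$ throughout the region. Together with (23), this gives $\theta_k\ge s-2\Delta$ for all $|k|\le2W$. That is, $b_0\ge s-c\ell^2$, which proves (22).

*Averaging over the symbol.* For any input law, $\Pr\{p(u_0)\le x\}\le x$. Averaging (22) therefore gives
$$
\Pr\{u_0-b_0>c\ell^2,\ \mathcal B^c\}\le\int_0^1\min\left\{1,A(W/\ell)^3e^{-x\ell/2}\right\}dx\le A_4\,\frac{1+\ln(W/\ell)}{\ell}.
$$
Outside $\mathcal B$ we have $u_0-b_0\le cW^2$. Consequently,
$$
\mathrm E(u_0-b_0)^+\le c+A_4\sum_{\ell=1}^Wc(2\ell+1)\frac{1+\ln(W/\ell)}{\ell}+o(1)\le A_5\,cW .
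$$
The $O(W^4)$ sites near the block ends contribute $O(\ln S)$ each, which is negligible as $d\to\infty$. Equation (20) now gives $R_{\rm iid}(S)\le2A_5cW+O(\ln W)$. This is the upper bound in (6), and it completes the proof of the theorem. ∎

**Variants of the Model.** Suppose the M-term is taken as printed in Eq. (8a) of [1]. The proofs change as follows.

- In (9), $2|U_X|^2$ becomes $|U_X|^2+|U_{X^*}|^2$. Applying (10) to $X^*$ gives (8) again.
- For two ripples, the M-terms are the average of those for $\mathbf X$ and for $\mathbf X^*$, which have the same conditional law.
- For three ripples, the estimator recovers $\mathrm{Re}(X_iX_0^*)/|X_0|$. This lies in any given interval of length $2\Lambda^{11/2}$ with probability $O(\Lambda^{-1/4})$, so the constant in (15) is halved.
- The i.i.d. upper bound uses only (8) and the moduli of the factors, and is unchanged.

Thus (5)–(7) remain valid.

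The noise correlations, by contrast, cannot be dropped. Replace the noise in (1) by conditionally independent circular Gaussians with the same conditional variances $V_k$. Then $V_k\ge1+4D_k^2\ge\max(1,4w_0|X_k|^2)$. Revealing $\lceil\ln V_k\rceil$ costs $O(\ln\ln S)$ nats per symbol on average. Given that value, the entropy of $Y_k$ exceeds $h(Y_k|\mathbf X)$ by $O(1)$. So this simplified channel has capacity $O(\ln\ln S)$, the familiar order for noncoherent fading [16].

In conclusion, for the untruncated first-order model with Gaussian pulses, three ripples are necessary and sufficient for an unbounded rate. They already achieve the optimal i.i.d. order $\sqrt{c\ln S}$, while arranging them in time achieves the order $\ln S$ of the capacity. We have not determined the sharp constants, other pulse shapes, or the effect of a memory window fixed independently of $S$. The powers in our constructions lie far outside the range where first-order perturbation theory describes a fibre. The theorem therefore describes the high-power behaviour of the model of [1] and does not predict gains on a physical link.
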